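\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theo}{Theorem}
\newtheorem{corollary}[theo]{Corollary}
\newtheorem{prop}[theo]{Proposition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\mcx}{\mathcal{X}}
\newcommand{\mcn}{\mathcal{N}}
\newcommand{\mss}{\mathrm{MSS}}
\newcommand{\rss}{\mathrm{RSS}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\inpto}{\stackrel{p}{\longrightarrow}}
\newcommand{\inlawto}{\stackrel{\mathcal{D}}{\longrightarrow}}

\begin{document}

\title{An Elementary Proof of the $\chi^2$ Limit\\
for a Levene Statistic in Metric Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
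\maketitle

\begin{abstract}
M\"uller, Schuhmacher and Mateu derived a $\chi^2$ limit for a statistic of
Levene type built from pairwise distances in a metric space. We give a one-page
proof that starts from the central limit theorem and the law of large numbers
for i.i.d.\ real variables. It needs no matrix calculations, no limit theorems
for $U$-statistics and no assumption on the ratios of the group sizes. The
original statement omits a non-degeneracy condition that its proof uses, and is
false without it. We show that this condition describes exactly the
distributions for which the statement is true.
\end{abstract}

\section{Introduction}

For data such as point patterns, trees or images, distances are often much
easier to compute than means. It is then natural to measure the dispersion of a
group by the average distance between its members, and to compare these averages
by an analysis of variance (ANOVA).

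\cite{go2013} propose a test of this kind for multivariate data with a general
dissimilarity measure. \cite{msm2022}, henceforth MSM22, introduce two such
statistics $L$ and $\widetilde{L}$ for $k$ groups in a metric space. Their main
result (Theorem~2) says that $(k-1)\widetilde{L}$ is asymptotically
$\chi^2_{k-1}$ if all groups have the same distribution.\footnote{All statements
about MSM22 concern the arXiv version. We have not compared its theorem and proof
with those of the journal version, \cite{msm2024}.} Their proof quotes the
central limit theorem and the strong law for $U$-statistics
\citep{hoeffding1948,hoeffding1961} and identifies the limit by a calculation
with design and contrast matrices.

In the present paper we prove the theorem without these tools; see
Table~\ref{tab:steps}. The main saving is in the denominator of $\widetilde{L}$.
It is defined by a sum over triples of observations, but it is just a pooled
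empirical variance of the row means of the distance matrices. Given one
observation, its row mean is an ordinary i.i.d.\ average, and consistency follows
from the triangle inequality.

\begin{table}[htb]
\centering
\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|p{6.6cm}|p{5.2cm}|}
\hline
 & \textit{MSM22} & \textit{this paper} \\
\hline
\textit{denominator} & expansion into $U$-statistics of orders two and three;
strong law for $U$-statistics & one conditional variance and the triangle
inequality \\
\hline
\textit{group means} & central limit theorem for $U$-statistics &
variance of an uncorrelated sum \\
\hline
\textit{numerator} & design and contrast matrices; a matrix inversion (Lemma~7);
idempotent quadratic forms (Lemma~9) & Lagrange's identity \\
\hline
\end{tabular}
\caption{\label{tab:steps} What the two proofs use beyond the i.i.d.\ limit
theorems and the basic rules for convergence in distribution.}
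\end{table}

The individual ideas are classical. The linear approximation of the group means
is the projection of \cite{hoeffding1948}. The row means are the structural
components of \cite{sen1960}, who used their closeness to this projection to
estimate the variance of a $U$-statistic. Up to a factor, his estimator is the
jackknife estimator of \cite{arvesen1969}; see \citet[Section~2]{ls2023} for the
formula and \cite{juergens2025} for recent consistency results in much greater
generality. Our contribution is to recognize this estimator in $\widetilde{L}$
and to reduce the whole argument to a few direct calculations. No result from
these papers is assumed.

One hypothesis has to be corrected. MSM22 exclude only Dirac distributions, but
in their Equation~(13) they divide by a standard deviation $\gamma$ that can
vanish for other distributions too. Read literally, their theorem is false. We
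prove it for every distribution with $\gamma>0$ and show that it fails for every
distribution with $\gamma=0$. Their limit for $L$ (Corollary~3) needs no such
correction.

Section~\ref{sec:classic} recalls two facts about sums of squares.
Section~\ref{sec:levene} defines the statistics and contains the proof.
Section~\ref{sec:degenerate}, which the proof does not use, treats the case
$\gamma=0$. We conclude in Section~\ref{sec:conclusion}.

\section{Classic Sums of Squares} \label{sec:classic}

\subsubsection*{Within a Group}

For $y\in\RR^m$ write $\bar{y}$ for the mean of the coordinates and
$s(y)=\bigl(\frac1m\sum_j (y_j-\bar{y})^2\bigr)^{1/2}$ for their standard
deviation. Centering is an orthogonal projection, so the triangle inequality
gives
\begin{equation} \label{eq:triangle}
  \bigl(s(y)-s(z)\bigr)^2 \le s(y-z)^2 \le \frac1m\sum_{j=1}^m (y_j-z_j)^2 .
\end{equation}

\subsubsection*{Between Groups}

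For $z\in\RR^k$ and a unit vector $v\in\RR^k$, expanding the squares gives
Lagrange's identity
\begin{equation} \label{eq:lagrange}
  q(v,z) := \sum_{i<i'} (v_{i'}z_i-v_i z_{i'})^2
  = \norm{z}^2-\langle v,z\rangle^2 .
\end{equation}
In an orthonormal basis that begins with $v$, this is the sum of the squares of
the last $k-1$ coordinates of $z$. Hence $q(v,G)\sim\chi^2_{k-1}$ for
$G\sim\mcn_k(0,I_k)$.

\section{The Statistics of Levene Type} \label{sec:levene}

\subsection{Form and Parameters}

Let $(\mcx,d)$ be a metric space. As in MSM22, distances between observations are
treated as random variables, that is, $d$ is taken to be jointly measurable. This
is automatic if $\mcx$ is separable, and nothing else is required of the space.

Fix $k\ge2$. We observe independent elements $X_{ij}\sim P$, $1\le j\le n_i$,
$1\le i\le k$, where $n_i\ge2$. With independent $X,Y,Y'\sim P$ we assume
throughout that $\EE\, d^2(X,Y)<\infty$, and we put
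\[
  \theta=\EE\, d(X,Y), \qquad \sigma^2=\Var\bigl(d(X,Y)\bigr), \qquad
  g(x)=\EE\, d(x,Y),
\]
\[
  \gamma^2=\Var\bigl(g(X)\bigr)=\Cov\bigl(d(X,Y),d(X,Y')\bigr).
\]
Let $d_{i,\{j,l\}}=\frac12 d(X_{ij},X_{il})$, and let $\bar{d}_i$ be the mean of
these $\binom{n_i}{2}$ half-distances in group $i$. Set $n=\sum_i n_i$,
$N=\sum_i\binom{n_i}{2}$, $N^*=\sum_i n_i(n_i-1)^2$ and
\[
  \mss=\frac1n\sum_{i<i'} n_i n_{i'}(\bar{d}_i-\bar{d}_{i'})^2, \qquad
  \rss=\sum_{i=1}^k\sum_{j<l}\bigl(d_{i,\{j,l\}}-\bar{d}_i\bigr)^2,
\]
\[
  T_n=\sum_{i=1}^k\sum_{j=1}^{n_i}\sum_{l\ne j}\sum_{l'\ne j}
  \bigl(d_{i,\{j,l\}}-\bar{d}_i\bigr)\bigl(d_{i,\{j,l'\}}-\bar{d}_i\bigr).
\]
The statistics of MSM22 are
\[
  L=\frac{N-k}{k-1}\,\frac{\mss}{\rss} \qquad\text{and}\qquad
  \widetilde{L}=\frac{N^*-k}{k-1}\,\frac{\mss}{4T_n}.
\]
We give either statistic the value $\infty$ when its denominator vanishes.

\subsection{Limit Distribution}

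\begin{theo} \label{thm:main}
If $\gamma>0$, then
\[
  (k-1)\,\widetilde{L}\inlawto\chi^2_{k-1} \quad\text{as } \min_i n_i\to\infty.
\]
In particular this holds if $n\to\infty$ and $n_i/n\to\lambda_i>0$ for every $i$.
\end{theo}

\begin{corollary} \label{cor:main}
If $\sigma>0$, then, whether or not $\gamma$ vanishes,
\[
  (k-1)\,L\inlawto\frac{4\gamma^2}{\sigma^2}\,\chi^2_{k-1}
  \quad\text{as } \min_i n_i\to\infty.
\]
\end{corollary}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
When working within one group we drop the index $i$ and write $m=n_i$ and
\[
  a_j=g(X_j), \qquad r_j=\frac1{m-1}\sum_{l\ne j} d(X_j,X_l), \qquad
  1\le j\le m.
\]
The $a_j$ are i.i.d.\ with mean $\theta$ and variance $\gamma^2$, and the row
means $r_j$ satisfy $\bar{r}=2\bar{d}$.

\medskip\noindent
\emph{Denominator.} The sum over $l,l'$ in $T_n$ is a square, so the group
contributes
\[
  \sum_{j=1}^m\Bigl(\sum_{l\ne j}\bigl(d(X_j,X_l)-\bar{r}\bigr)\Bigr)^2
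  = m(m-1)^2\,s(r)^2
\]
to $4T_n$. Thus $V:=4T_n/N^*$ is a weighted average of the $k$ values of
$s(r)^2$. Given $X_j$, the variable $r_j$ is a mean of $m-1$ i.i.d.\ terms with
expectation $a_j$. By \eqref{eq:triangle},
\begin{equation} \label{eq:rows}
  \EE\bigl(s(r)-s(a)\bigr)^2 \le \EE(r_1-a_1)^2
  = \frac{\EE\,\Var\bigl(d(X,Y)\mid X\bigr)}{m-1} \le \frac{\sigma^2}{m-1}.
\end{equation}
The law of large numbers gives $s(a)\inpto\gamma$. Hence $s(r)\inpto\gamma$ in
each group, and $V\inpto\gamma^2$.

\medskip\noindent
\emph{Group means.} For $j<l$, the residual $e_{jl}=d(X_j,X_l)-a_j-a_l+\theta$
integrates to zero in each of its two observations separately. For two different
pairs, integrating first over an observation that belongs to only one of them
shows that their residuals are uncorrelated. The mean $\bar{e}$ of all residuals
therefore has $\EE\,\bar{e}^2=\EE\, e_{12}^2/\binom m2$, so that
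$\sqrt{m}\,\bar{e}\inpto0$. By the central limit theorem for the $a_j$,
\[
  Z_i:=\sqrt{m}\,\bigl(\bar{d}-\tfrac12\theta\bigr)
  =\sqrt{m}\,(\bar{a}-\theta)+\tfrac12\sqrt{m}\,\bar{e}
  \inlawto\mcn(0,\gamma^2).
\]
The groups are independent, so $Z=(Z_1,\ldots,Z_k)\inlawto\gamma G$ with
$G\sim\mcn_k(0,I_k)$.

\medskip\noindent
\emph{Numerator.} By definition $\mss=q(v,Z)$, where $v$ is the unit vector with
$v_i=\sqrt{n_i/n}$. If $v$ converges, then \eqref{eq:lagrange} and the continuous
mapping theorem yield
\begin{equation} \label{eq:mss}
  \mss\inlawto\gamma^2\chi^2_{k-1}.
\end{equation}
Every subsequence has a further subsequence along which $v$ converges, so
\eqref{eq:mss} holds in general. Finally, using $\gamma>0$ for the first time, we
obtain from Slutsky's lemma
\[
  (k-1)\,\widetilde{L}=\Bigl(1-\frac{k}{N^*}\Bigr)\frac{\mss}{V}
  \inlawto\chi^2_{k-1}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
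Since \eqref{eq:mss} also holds for $\gamma=0$, it is enough to show that
$\rss/N\inpto\sigma^2/4$. We use the averaging device of \cite{hoeffding1963}.
Let $h$ be $d$ or $d^2$, and let $H$ be the mean of $h$ over all pairs in a group.
Let $H'$ be the mean of the $\lfloor m/2\rfloor$ i.i.d.\ variables
$h(X_1,X_2),h(X_3,X_4),\ldots$ Averaging $H'$ over all orderings of the group
gives $H$, so by the law of large numbers in $L^1$,
\[
  \EE\,\lvert H-\EE h(X,Y)\rvert\le\EE\,\lvert H'-\EE h(X,Y)\rvert
  \longrightarrow0 .
\]
The empirical variance of the half-distances in each group thus tends to
$\sigma^2/4$ in probability, and $\rss/N$ is a weighted average of these
variances.
\end{proof}

\section{Degenerate Distributions} \label{sec:degenerate}

We have $\gamma=0$ exactly when $g$ is $P$-almost surely constant, as it is for
the uniform distribution on a circle or a sphere. This section shows that
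Theorem~\ref{thm:main} cannot be extended to any such distribution.

\subsection{A Counterexample}

Let $P$ be uniform on $\mcx=\{-1,1\}$ with $d(x,y)=\lvert x-y\rvert=1-xy$, and
take $k=2$ and $n_1=n_2=m$. All hypotheses of Theorem~2 in MSM22 are satisfied.
With $S_i=m^{-1/2}\sum_j X_{ij}$, the row means in group $i$ are
$r_j=(m-\sqrt{m}\,S_iX_{ij})/(m-1)$, so that
\[
  \bar{d}_i=\frac{m-S_i^2}{2(m-1)}, \qquad
  s(r)^2=\frac{S_i^2\,(m-S_i^2)}{(m-1)^2}.
\]
Since $(S_1,S_2)\inlawto(G_1,G_2)\sim\mcn_2(0,I_2)$, we find
\[
  \frac{\mss}{V}
  =\frac{(S_1^2-S_2^2)^2}{4\bigl(S_1^2+S_2^2-(S_1^4+S_2^4)/m\bigr)}
  \inlawto\frac{(G_1^2-G_2^2)^2}{4(G_1^2+G_2^2)}
  =\tfrac14(\rho\cos2\varphi)^2,
\]
where $(\rho,\varphi)$ are the polar coordinates of $(G_1,G_2)$. The angle
$2\varphi$ is uniform modulo $2\pi$ and independent of $\rho$, so
$\rho\cos2\varphi$ is standard normal. The limit of $\widetilde{L}$ is therefore
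$\frac14\chi^2_1$ rather than $\chi^2_1$.

\subsection{Necessity of the Condition}

If $\sigma=0$, then $T_n=0$ almost surely and there is no $\chi^2$ limit. In all
other degenerate cases the limit fails for sufficiently unbalanced groups.

\begin{prop} \label{prop:necessary}
Suppose that $\gamma=0<\sigma$. For $0<\eps<1$ choose group sizes with
$n_i/n\to\lambda_i$, where $\lambda_1=\eps$ and
$\lambda_2=\ldots=\lambda_k=(1-\eps)/(k-1)$. Then for every $t>0$
\[
  \lim_{\eps\to0}\,\limsup_{n\to\infty}\,
  \PP\bigl((k-1)\widetilde{L}\le t\bigr)=0 .
\]
In particular, $(k-1)\widetilde{L}$ does not converge to $\chi^2_{k-1}$ if $\eps$
is small enough.
\end{prop}

\begin{proof}
Now $s(a)=0$ almost surely, so \eqref{eq:rows} gives
$\EE\, s(r)^2\le\sigma^2/(m-1)$ in each group. Hence
\[
  \limsup_{n\to\infty}\EE(nV)
  \le\sigma^2\,\frac{\sum_i\lambda_i^2}{\sum_i\lambda_i^3}\le k^2\sigma^2 .
\]
By Theorem~\ref{thm:degenerate} in the appendix with $h=\frac12(d-\theta)$, the
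variables $n_i(\bar{d}_i-\frac12\theta)$ converge jointly in distribution to
i.i.d.\ variables $Q_i$, whose law has no atoms and does not depend on $\eps$.
With $c=\lambda_2/\lambda_1$ we obtain
\[
  n\,\mss\ge n_1n_2(\bar{d}_1-\bar{d}_2)^2\inlawto B_\eps:=c\,(Q_1-Q_2/c)^2,
\]
and $B_\eps\to\infty$ almost surely as $\eps\to0$. Let $K>0$. Once $N^*\ge2k$,
the event $(k-1)\widetilde{L}\le t$ implies $nV>K$ or $n\,\mss\le2tK$. By
Markov's inequality and the portmanteau theorem,
\[
  \limsup_{n\to\infty}\PP\bigl((k-1)\widetilde{L}\le t\bigr)
  \le\frac{k^2\sigma^2}{K}+\PP(B_\eps\le2tK).
\]
Let $\eps\to0$ and then $K\to\infty$.
\end{proof}

\section{Conclusions and Discussion} \label{sec:conclusion}

The proof shows that $\widetilde{L}$ behaves like a classic ANOVA statistic for
the unobserved i.i.d.\ numbers $g(X_{ij})$. The mean half-distances approximate
their group means up to a common shift, and the row means reproduce their
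standard deviation. The condition $\gamma>0$ is the usual requirement that these
numbers are not constant.

When it fails, a test that compares $(k-1)\widetilde{L}$ with $\chi^2$ quantiles
can be conservative, as in the two-point example, or have size close to one, as in
Proposition~\ref{prop:necessary}. The permutation tests recommended in MSM22 are
not affected, since their validity rests only on exchangeability.

\appendix

\section{A Classical Result Needed for Proposition~\ref{prop:necessary}}

The following theorem can be found in \citet[Section~5.5.2]{serfling1980}; see
also \citet[Section~12.3]{vdv1998}. It plays no part in the proofs of
Theorem~\ref{thm:main} and Corollary~\ref{cor:main} or in the counterexample.

\begin{theo} \label{thm:degenerate}
Let $X_1,X_2,\ldots$ be i.i.d.\ with law $P$. Let $h$ be a symmetric measurable
function with $0<\EE\, h^2(X_1,X_2)<\infty$ and $\EE\, h(x,X_2)=0$ for $P$-almost
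every $x$. Then, as $m\to\infty$,
\[
  m\binom m2^{-1}\sum_{1\le j<l\le m}h(X_j,X_l)
  \inlawto\sum_{\nu\ge1}\mu_\nu\,(G_\nu^2-1),
\]
where the $G_\nu$ are independent standard normal variables and the real numbers
$\mu_\nu$ depend only on $h$ and $P$ and satisfy
$\sum_\nu\mu_\nu^2=\EE\, h^2(X_1,X_2)$.
\end{theo}

Some $\mu_\nu$ is nonzero, and the corresponding summand has a density and is
independent of the others. The limit therefore has no atoms.

\end{document}
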